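# Local stationarity in terms of densities and in terms of sample paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local stationarity can mean that the joint densities of neighbouring observations change slowly. It can also mean that the observations are close to a stationary process on the same probability space. We show how to pass from the first property to the second. We assume that the joint densities are Hölder continuous in rescaled time with exponent $\gamma$, in the $L_1$ distance, with a constant proportional to the number of observations involved. For a time series with $\beta$-mixing coefficients $O(m^{-a})$ we construct a pathwise stationary approximation with any exponent below $\gamma a/(a+1)$. For a field on $\mathbf Z^d$ with exponential $\beta$-mixing between boxes we obtain any exponent below $\gamma/d$. Both thresholds are optimal. The same thresholds govern the representation of the data, away from the beginning of the sample, by a jointly stationary family, which may depend on the sample size. Without mixing, and with $\gamma=1$, the local densities of a series of length $T$ are within $O(T^{-1})$ of stationary densities. For a field on a cube of side $T$, with $d\ge2$, the exact worst case order is $T^{-1/2}$.

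**Key Words:** Coupling, locally stationary data, mixing coefficients, spatial data, time series data, total variation distance.

**Short title:** Locally stationary densities and paths

## 1 Introduction

Let random vectors $X^t\in\mathbf R^p$ be observed at the points $t$ of the cube $\Lambda_T=\{1,\dots,T\}^d$. The case $d=1$ is the time series setting and the case $d\ge2$ is the spatial setting. Observation $X^t$ has the rescaled location $t/T$, and its distribution may depend on $T$. Such data are called locally stationary when they resemble a stationary process near each point $u\in[0,1]^d$. There are two ways to make this precise.

The first way uses only distributions. Klemelä (2006) requires that the joint density of a group of neighbouring observations changes slowly when the group is moved, in time or in space. He estimates this density with a time localized kernel estimator. He proposes the definition as a generalization of the covariance based theory of Dahlhaus (1997), and suggests that other distances between distributions be considered. Birr et al. (2017) use bivariate distribution functions, and Truquet (2019) uses total variation and Wasserstein distances for Markov chains.

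The second way uses sample paths. One assumes that the probability space carries a stationary process $\tilde X^t(u)$ which is close to $X^t$ when $t/T$ is close to $u$. See Dahlhaus and Subba Rao (2006), Vogt (2012) and, for fields, Kurisu (2022). Zhou and Wu (2009) and Dahlhaus, Richter and Wu (2019) assume in addition that the processes $\tilde X(u)$ form a family which is continuous in $u$. Much of the asymptotic theory rests on these assumptions, because they allow one to replace the observations by stationary ones inside a statistic. The process $\tilde X(u)$ is usually obtained by freezing the parameters of a model and keeping its innovations. When no model is given, it is not clear that such a process exists.

We prove that it exists under $\beta$-mixing, and we find how accurate it can be. Put $\delta_t=|t/T-u|+1/T$. Suppose that the joint density of the observations in any box $B$ is within $L|B|\max_{t\in B}\delta_t^\gamma$ of a reference density, in total variation. We look for a stationary process with $P(X^t\ne\tilde X^t)\le C\delta_t^\eta$.

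1. For a time series with $\beta$-mixing coefficients $O(m^{-a})$, every $\eta<\gamma a/(a+1)$ can be reached, and in general no $\eta>\gamma a/(a+1)$.
2. For an exponentially $\beta$-mixing time series, every $\eta<\gamma$ can be reached, and in general $\eta=\gamma$ cannot.
3. For a field with exponential $\beta$-mixing between boxes, every $\eta<\gamma/d$ can be reached, and in general no $\eta>\gamma/d$.

Conversely, the pathwise bound implies the density bound with $\gamma=\eta$. Thus the two notions agree for rapidly mixing time series, up to an arbitrarily small loss in the exponent. In space the loss can be a factor $d$.

We also treat the case where no reference densities are given. A time series has a Lipschitz representation by a jointly stationary family if and only if it can be coupled with its own shift at distance $O(1/T)$. Slowly changing densities and mixing give such a family with the exponents listed above, away from the beginning of the sample. These families may depend on $T$. Finally, without mixing and with $\gamma=1$, the local densities are within $O(T^{-1})$ of stationary ones in time, but only within order $T^{-1/2}$ in space.

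We are not aware of earlier results of this kind, but several tools have predecessors. For two stationary processes, the smallest probability of disagreement is Ornstein's $\bar d$-distance. The theory of weak Bernoulli processes (Friedman and Ornstein 1970) gives a qualitative passage from finite dimensional distributions to this distance. The quantitative bounds of Marton (1996) and of Bressaud, Fernández and Galves (1999) need conditions on conditional probabilities. The usual blocking argument (Berbee 1979, Viennet 1997), with blocks of length $k$, gives an error of order at least $k\delta_t^\gamma+1/k$, and so at best the exponent $\gamma/2$. We improve on it by giving up only a thin gap when two blocks cannot be matched, and by repeating this at all scales.

In Section 3 we join couplings along a Markov chain, as in Lisini (2007), and along random hierarchical partitions, as in Li and Anantharam (2019). The approximation of almost invariant measures by invariant ones appears in Bousch (2011). It is known that a translation consistent distribution on a planar box need not extend to a stationary field, see Chazottes et al. (2012) and Goldstein et al. (2017). Our last theorem is a sharp quantitative form of this fact for slowly changing fields.

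Section 2 concerns approximation at a given point. Section 2.1 gives the two definitions, Section 2.2 the mixing assumption, and Section 2.3 the main theorem and its optimality. Section 3 concerns local stationarity without reference densities.

A box is a product of finite intervals of integers. We write $|B|$ for its number of points and $R(B)$ for the number of points on its longest side. The maximum norm on $\mathbf R^d$ is $|t|$. The distribution of $X_B=(X^t)_{t\in B}$ is $P_B$. We write $\|P-Q\|_{tot}=\sup_A|P(A)-Q(A)|$, which is half of the $L_1$ distance between the densities. We write $x\preceq y$ when $x\le Cy$ and $C$ depends only on the fixed parameters of the statement being proved. Stationary always means strictly stationary.

## 2 Approximation by a stationary process at a given point

### 2.1 Two definitions of local stationarity

In this section observations are given for every $T\ge1$. We fix $u\in[0,1]^d$ and put $\delta_t=|t/T-u|+1/T$.

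**Definition 1** *The observations are locally stationary in density at $u$, with exponent $0<\gamma\le1$, when there are distributions $Q_B$ and a constant $L>0$ such that*
$$\|P_B-Q_B\|_{tot}\le L\,|B|\,\max_{t\in B}\delta_t^{\gamma}\tag{1}$$
*for all $T$ and all boxes $B\subset\Lambda_T$. Here $Q_B$ does not depend on $T$ and does not change when $B$ is translated.*

**Definition 2** *The observations are pathwise locally stationary at $u$, with exponent $\eta>0$, when there are a stationary distribution $Q$ on $(\mathbf R^p)^{\mathbf Z^d}$ and a constant $C$ with the following property. For every $T$, the observations and a field $\tilde X$ with distribution $Q$ can be defined on one probability space so that*
$$P(X^t\ne\tilde X^t)\le C\delta_t^{\eta},\qquad t\in\Lambda_T.\tag{2}$$

**Remark 1** Klemelä (2006) uses the $L_2$ distance, averages it over $t$, and fixes the lags. Definition 1 uses the $L_1$ distance and keeps track of the size of the box. The factor $|B|$ is the natural one, because (2) with $\eta\le1$ implies (1) with $\gamma=\eta$. A factor $|B|^b$ with $b>1$ is also covered. It gives (1) with exponent $\gamma/b$, since $\min(1,x)\le x^{1/b}$. Our proofs do not need the densities to exist, but all our counterexamples have densities.

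**Remark 2** Assume (2) and $\sup_{t,T}E\|X^t\|^q<\infty$ for some $q>0$. Then $\tilde X$ has the same moment bound. Hölder's inequality gives
$$\|X^t-\tilde X^t\|\le\delta_tU_t,\qquad \sup_{t,T}EU_t^{\rho}<\infty,\qquad \rho=\frac{\eta q}{\eta+q}.$$
This is the definition of Vogt (2012). The processes belonging to different points $u$ can be placed on one space by making them conditionally independent given the observations.

**Remark 3** Let $\hat f_h=\sum_tp_tK_h(\cdot-X^t)$ be the time localized kernel estimator, with weights $p_t\ge0$. Let $\tilde f_h$ be the same estimator computed from $\tilde X$. Then (2) gives
$$E\sup_{h>0}\|\hat f_h-\tilde f_h\|_1\le2C\|K\|_1\sum_tp_t\delta_t^\eta .$$
Thus $L_1$ bounds for stationary data carry over, simultaneously for all smoothing parameters.

### 2.2 Dependency concepts

The $\beta$-mixing coefficient of two random vectors is
$$\beta(Z,Z')=\|P_{Z,Z'}-P_Z\otimes P_{Z'}\|_{tot}.$$
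A slab $\{t:k<t_i\le k+m\}$ divides a box $B$ into the part $G$ inside the slab and the parts $B_-$ and $B_+$ on its two sides, taken in either order. We call this a *cut of width $m$*. Some parts may be empty.

**Assumption 1** *There are constants $M$ and $a>c\ge0$ such that for all $T$, all boxes $B\subset\Lambda_T$ and all cuts of $B$ of width $m\ge1$,*
$$\beta(X_{B_-},X_{B_+})\le M\,R(B)^c\,m^{-a}.\tag{3}$$
*We put $\kappa=(a-c)/(a+1)$.*

**Remark 4** For a time series with the usual $\beta$-mixing coefficients $O(m^{-a})$ we have $c=0$ and $\kappa=a/(a+1)$. For fields it is customary to let the bound grow with the size of the sets. If (3) holds with $e^{-bm}$ in place of $m^{-a}$, for some $b>0$, then $\kappa$ can be taken arbitrarily close to 1. Unlike the assumptions of Klemelä (2006), which concern pairs of observations, (3) concerns groups of observations.

### 2.3 Results

#### 2.3.1 From densities to sample paths

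**Theorem 1** *Let the observations be locally stationary in density at $u$ with exponent $\gamma$, and let Assumption 1 hold. Then they are pathwise locally stationary at $u$ with every exponent*
$$0<\eta<\gamma\kappa/d .$$
*The constant in (2) depends only on $d,\gamma,\eta,L,M,a$ and $c$.*

*Proof.* We construct $Q$, prove an inequality for one cut, and iterate it.

**The stationary field.** Fix a box. For large $T$, translate it to a position in $\Lambda_T$ at a bounded distance from $Tu$. By (1), the distributions on this box and on its sub-boxes converge in total variation to the corresponding $Q_B$. Hence the $Q_B$ are consistent, and they define a stationary distribution $Q$. The $\beta$-coefficient is continuous in total variation, so $Q$ satisfies (3).

**One cut.** In this step and the next, $P$ and $Q$ are any two distributions on $(\mathbf R^p)^D$ which satisfy (3), where $D$ is a box. Take weights $w_t>0$, and put $w(S)=\sum_{t\in S}w_t$ and
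$$W(P,Q)=\inf\sum_tw_t\,\mathrm{Prob}(Y^t\ne Y'^t).\tag{4}$$
The infimum is over all couplings of $Y\sim P$ and $Y'\sim Q$. Write $W(B)=W(P_B,Q_B)$ and $W(\emptyset)=0$.

By Lemma 1 below, deleting a set $S$ of coordinates lowers $W$ by at most $2w(S)$ times the total variation distance. Given a cut of $B$, apply this first with $S=G$. Then apply it with $S=B_+$ to the distributions $P_{B_-\cup B_+}$ and $P_{B_-}\otimes P_{B_+}$, which agree on $B_-$, and do the same for $Q$. The two product distributions can be coupled factor by factor. The triangle inequality gives
$$W(B)\le W(B_-)+W(B_+)+2w(G)\|P_B-Q_B\|_{tot}+4MR(B)^cm^{-a}w(B_+).\tag{5}$$

Suppose that $R(B)\le R$ and $\|P_B-Q_B\|_{tot}\le\lambda|B|$, where $0<\lambda\le1$. Choose
$$r=\max(R,\lambda^{-1/d}),\qquad m=\lceil r^{1-\kappa}\rceil .\tag{6}$$
Since $c-a(1-\kappa)=-\kappa$, we have
$$\|P_B-Q_B\|_{tot}\le\min(1,\lambda R^d)\le\frac Rr,\qquad\frac mr\le2r^{-\kappa},\qquad R^cm^{-a}\le r^{-\kappa}.\tag{7}$$

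**Uniformly close distributions.** We show that if $\|P_B-Q_B\|_{tot}\le\lambda|B|$ for all boxes $B\subset D$, then
$$W(D)\preceq\omega(\lambda)\,w(D),\qquad\omega(\lambda)=\lambda^{\kappa/d}\log(2/\lambda).\tag{8}$$

For a box $B\subset D$, use (6) with $R=R(B)$. If $R\le8m$, we delete all coordinates. Lemma 1 and (7) give $W(B)\le32r^{-\kappa}w(B)$.

If $R>8m$, number the positions on a longest side from 1 to $R$. The positions in $(R/4,3R/4]$ contain at least $R/(4m)$ disjoint slabs of width $m$. One of them has $w(G)\le4mw(B)/R$. For this cut, (5) and (7) give
$$W(B)\le W(B_-)+W(B_+)+(16+4M)\,r^{-\kappa}w(B).$$
In both $B_-$ and $B_+$, the side which was cut has length at most $3R/4$.

We start from $D$ and repeat until all remaining boxes are in the first case. Each box $B$ in this process contributes a constant times $\max(R(B),\lambda^{-1/d})^{-\kappa}w(B)$. The boxes containing a given point form a decreasing chain. In $d$ steps of the chain, the longest side falls to at most $3/4$ of its value. So the total coefficient of each $w_t$ is at most a constant times
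$$\sum_{j\ge0}\max\{(4/3)^j,\lambda^{-1/d}\}^{-\kappa}\preceq\omega(\lambda).$$
This proves (8).

**Localization.** Now let $P$ be the distribution of the observations, and let $Q$ be the stationary distribution restricted to $\Lambda_T$. For $j\ge0$ put
$$C_j=\{t\in\Lambda_T:|t-Tu|\le2^j\},\qquad\lambda_j=\min\{1,L(2^{j+2}/T)^\gamma\}.$$
By (1), every box $B\subset C_{j+1}$ satisfies $\|P_B-Q_B\|_{tot}\le\lambda_j|B|$.

Let $j\ge1$ and $S_j=C_{j+1}\setminus C_{j-1}$. We claim that for every box $B$ with $C_j\subset B\subset C_{j+1}$ there is a box $B'$ with $C_{j-1}\subset B'\subset C_j$ and
$$W(B)-W(B')\preceq\omega(\lambda_j)\,w(S_j).\tag{9}$$
Use (6) with $R=2^{j+3}$ and $\lambda=\lambda_j$, and note that $r^{-\kappa}\preceq\omega(\lambda_j)$.

If $m>2^{j-1}$, take $B'=C_{j-1}$. Then $R/r\le32r^{-\kappa}$, and (9) follows by deleting $B\setminus B'$.

If $m\le2^{j-1}$, we make one cut for each coordinate $i$ and each sign, keeping the inner part each time. The range $2^{j-1}<\pm(t_i-Tu_i)\le2^j$ contains at least $R/(32m)$ disjoint slabs of width $m$. One of them meets the current box in a set $G$ with $w(G)\le32mw(S_j)/R$. We apply (5), with $B_+$ the outer part. This part is a box contained in $S_j$, so (8) gives $W(B_+)\preceq\omega(\lambda_j)w(S_j)$. By (7), the last two terms of (5) obey the same bound. After the $2d$ cuts, the inner box lies between $C_{j-1}$ and $C_j$. This proves (9).

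**Conclusion.** Start from an index $j$ with $C_j=\Lambda_T$ and apply (9) repeatedly. We end with a box $B_0\subset C_1$, for which $W(B_0)\le2\cdot5^d\lambda_0w(C_1)$. A point $t$ belongs to at most two of the sets $S_j$, and for these $2^j/T\le2\delta_t$. Also $\omega(\lambda)\preceq\lambda^{\eta/\gamma}$. Therefore
$$W(\Lambda_T)\preceq\sum_tw_t\delta_t^\eta ,$$
with a constant which does not depend on the weights. The last part of Lemma 1 gives (2). $\square$

The following lemma is proved in the Appendix.

**Lemma 1** *Let $A$ be a finite set, let $P$ and $Q$ be distributions on $(\mathbf R^p)^A$, and define $W$ by (4).*

1. *$W$ satisfies the triangle inequality.*
2. *For $S\subset A$ we have $W(P,Q)\le W(P_{A\setminus S},Q_{A\setminus S})+2w(S)\|P-Q\|_{tot}$.*
3. *If $W(P,Q)\le\sum_tw_t\varepsilon_t$ for all positive weights, then there is a coupling with $\mathrm{Prob}(Y^t\ne Y'^t)\le\varepsilon_t$ for all $t\in A$.*

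#### 2.3.2 Optimality of the exponent

**Theorem 2** *Let $0<\gamma\le1$. In each of the following cases there are uniformly bounded real observations, with densities, which are locally stationary in density at every $u$ with exponent $\gamma$, but which are not pathwise locally stationary at any $u$ with the stated exponents.*

1. *$d=1$, condition (3) holds with $c=0$ and a given $a>0$, and $\eta>\gamma a/(a+1)$.*
2. *$d=1$, the $\beta$-mixing coefficients decrease exponentially, uniformly in $T$, and $\eta=\gamma$.*
3. *$d\ge2$, the left side of (3) is zero for all $m\ge1$, and $\eta>\gamma/d$.*
4. *$d=1$, no mixing is required, and $\eta>0$.*

*This remains true when the left side of (2) is replaced by $E\min(1,|X^t-\tilde X^t|)$.*

*Proof.* We impose many parity constraints, each of which involves many observations.

**A code.** For $n\ge10$ there is a matrix $H$ over $\mathbf F_2$, with $\lfloor n/10\rfloor$ rows and $n$ columns, such that every nontrivial combination of the rows has at least $n/4$ ones. Indeed, by Hoeffding's inequality a random matrix fails with probability at most $2^{n/10}e^{-n/8}<1$.

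A Hamming ball of radius $n/100$ has at most $2^{0.081n}$ points. So the fraction of $\mathbf F_2^n$ lying within distance $n/100$ of the kernel of $H$ is at most $2^{1-n/60}$.

**One block.** Let $\ell$ be large and even. At each point $t$ of the block $\{1,\dots,\ell\}^d$ we place a symbol $\xi^t\in\mathbf F_2^d$. We define a linear map $S$ onto $\mathbf F_2^n$ as follows.

- If $d=1$, then $n=\ell/2$, and $S(\xi)$ lists the symbols at the even points.
- If $d\ge2$, then $n=\ell^{d-1}$. For each $i$ we sum the $i$th bits along every line parallel to the $i$th axis, which gives a vector in $\mathbf F_2^n$. Then $S(\xi)$ is the sum of these $d$ vectors.

Changing one symbol changes at most $d$ coordinates of $S(\xi)$. A *check* is a nontrivial linear combination of the coordinates of $HS(\xi)$. Every check involves at least $\ell^d/8$ points. If $d\ge2$, it involves a complete line in every direction, and so it meets every section $\{t_i=k\}$ of the block.

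With probability $\theta$ we draw $\xi$ uniformly from $\{HS(\xi)=0\}$. Otherwise we draw it uniformly from all configurations. In the four cases we take, respectively,
$$\theta=\ell^{-a},\qquad\theta=2^{-\ell/240},\qquad\theta=1,\qquad\theta=1.$$
The annihilator of the projection of $\{HS(\xi)=0\}$ to a set of points consists of zero and the checks supported in that set. Thus the symbols in a set are independent and uniform unless the set supports a check.

Let $\xi'$ be any random configuration, on the same space, for which $S(\xi')$ is uniform. With probability at least $\theta-2^{1-n/60}$, the vectors $S(\xi)$ and $S(\xi')$ differ in more than $n/100$ places. In all four cases $2^{-n/60}=o(\theta)$. So for large $\ell$,
$$\theta n/\ell^d\preceq\max_tP(\xi^t\ne\xi'^t).\tag{10}$$

**The observations.** Tile $\mathbf Z^d$ with independent blocks. Number the symbols $0,\dots,2^d-1$, and let $X^t$ be twice the number of $\xi^t$ plus an independent uniform variable on $[0,1]$. Different symbols then give values at distance at least 1. Let $Q$ be the distribution obtained in the same way from independent uniform symbols.

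For a finite set $A$, only blocks containing at least $\ell^d/8$ points of $A$ contribute to the distance from $Q_A$. Hence
$$\|P_A-Q_A\|_{tot}\le8\theta|A|/\ell^d .\tag{11}$$
We use this field when $T=\lfloor\ell(\ell^d/\theta)^{1/\gamma}\rfloor$, and we use $Q$ for all other $T$. If the left side of (11) is not zero, then $\max_{t\in A}\delta_t\ge\ell/(16T)$. Since $\theta/\ell^d\le(\ell/T)^\gamma$, condition (1) holds with $L=128$.

If $d\ge2$, a block which meets both sides of a cut loses a complete section, so the two sides are independent. If $d=1$, at most one block meets both sides, and none does when $m\ge\ell$. The left side of (3) is then at most $3\theta$ for $m<\ell$, and zero otherwise. This gives the stated mixing properties.

**The lower bound.** Suppose that (2) holds, in either form. Letting $T\to\infty$ shows that $\tilde X$ has distribution $Q$. There is a complete block in $\Lambda_T$ whose points are all within distance $2\ell$ of $Tu$. Applying (10) to it gives
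$$\theta n/\ell^d\preceq(\ell/T)^\eta\preceq(\theta/\ell^d)^{\eta/\gamma}.\tag{12}$$
For $d=1$ this reads $\theta\preceq(\theta/\ell)^{\eta/\gamma}$, and for $d\ge2$ it reads $\ell^{-1}\preceq\ell^{-d\eta/\gamma}$. In each of the four cases it fails as $\ell\to\infty$. $\square$

**Remark 5** In these examples (1) holds for all finite sets, not only for boxes. For $d=2$, the points of a check form a union of complete rows and columns, with at least one of each. This is a connected set, so any two non-adjacent sets of observations are independent. The loss from $\gamma$ to $\gamma/2$ thus occurs even for finitely dependent fields. We do not decide the borderline exponents in cases 1 and 3, or the optimal exponent for polynomially mixing fields.

**Remark 6** In Theorem 1, $\beta$-mixing cannot be replaced by $\alpha$-mixing. Let $n=\lceil\sqrt T\rceil$, let $q\ge e^{2n}$ be a prime, and let $\chi$ be the Legendre symbol modulo $q$. Form a series from independent pairs $(X^t,X^{t+n})$, where $t\in2n\mathbf Z+\{1,\dots,n\}$. Give each pair the density $1+\chi(\lfloor qx\rfloor+\lfloor qy\rfloor)$ on $[0,1]^2$.

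By the evaluation of Gauss sums, the maximal correlation within a pair is $q^{-1/2}$. For independent pairs, the maximal correlation is the largest of the individual ones (Bradley 2005, Theorem 5.1). So the $\alpha$-coefficient across a gap of width $m$ is at most $e^{-m}$.

Any $n$ consecutive observations are independent and uniform, so (1) holds with $\gamma=1$ and $L=2$. But each pair is at total variation distance at least $1/3$ from the uniform distribution. Hence (2) fails for every $\eta>0$.

## 3 Local stationarity without reference densities

We now fix $T$ and compare the data only with their own translates.

**Definition 3** *The observations have slowly changing densities, with exponent $0<\gamma\le1$ and constant $L$, when*
$$\|P_B-P_{B+h}\|_{tot}\le L\,|B|\,(|h|/T)^\gamma\tag{13}$$
*for all boxes $B$ and all $h\in\mathbf Z^d$ such that $B$ and $B+h$ are contained in $\Lambda_T$.*

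### 3.1 Representation by a stationary family

**Definition 4** *Let $A\subset\Lambda_T$. A stationary family for the observations in $A$ is a collection $\tilde X^n(t/T)$, $n\in\mathbf Z^d$, $t\in A$, which is jointly stationary in $n$, and whose diagonal $(\tilde X^t(t/T))_{t\in A}$ has distribution $P_A$.*

After enlarging the probability space we may assume that $X^t=\tilde X^t(t/T)$ exactly. This is the structure used by Zhou and Wu (2009) and by Dahlhaus, Richter and Wu (2019). Here, however, the family may depend on $T$, and we make no claim about its mixing properties.

A series is stationary when it has the same distribution as its shift. The next theorem is the corresponding statement for Lipschitz families. It needs no mixing.

**Theorem 3** *Let $d=1$, let $\rho$ be a Borel measurable metric on $\mathbf R^p$, and let $1\le q\le\infty$ and $C>0$. The following are equivalent.*

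1. *There is a stationary family for $X^1,\dots,X^T$ with*
$$\big\|\rho\big(\tilde X^0(t/T),\tilde X^0(s/T)\big)\big\|_q\le C|t-s|/T,\qquad s,t\in\Lambda_T.$$
2. *There are $Y$ and $Y'$, both distributed as $(X^1,\dots,X^T)$, with*
$$\|\rho(Y^t,Y'^{\,t+1})\|_q\le C/T,\qquad t=1,\dots,T-1.$$

*Proof.* Given the family, take $Y^t=\tilde X^t(t/T)$ and $Y'^t=\tilde X^{t-1}(t/T)$.

Conversely, $Y$ and $Y'$ have the same distribution. So there is a stationary Markov chain $(Z_i)_{i\in\mathbf Z}$, whose states are complete paths, with $(Z_i,Z_{i-1})$ distributed as $(Y,Y')$. Put
$$\tilde X^n(t/T)=Z_{n-t}^{\,t}.\tag{14}$$
This is jointly stationary in $n$, and its diagonal is $Z_0$. The pair $\tilde X^0(t/T)$, $\tilde X^0((t+1)/T)$ is distributed as $(Y^t,Y'^{\,t+1})$. The triangle inequality gives the bound. $\square$

**Theorem 4** *Let the observations satisfy (13) and Assumption 1. Let $0<\eta<\gamma\kappa/d$ and $0<\varepsilon<1$, and put $A=\Lambda_T\cap(\varepsilon T,T]^d$. Then there is a stationary family for the observations in $A$ with*
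$$P\big(\tilde X^n(t/T)\ne\tilde X^n(s/T)\big)\le C\,(|t-s|/T)^\eta,\qquad s,t\in A,\tag{15}$$
*where $C$ depends only on $d,\gamma,\eta,\varepsilon,L,M,a$ and $c$.*

*Under the mixing conditions and for the exponents in cases 1–3 of Theorem 2, condition (13) does not imply (15) with a constant independent of $T$.*

*Proof.* We use (14) again, but we join the copies $Z_i$ along a random tree.

**Coupling with a translate.** Let $0<|h|<T$ and $D=\Lambda_T\cap(\Lambda_T-h)$. Apply (8) to $P_D$ and $P_{D+h}$, with $\lambda=\min\{1,L(|h|/T)^\gamma\}$, and then apply the last part of Lemma 1. Extend both vectors to $\Lambda_T$ by their conditional distributions. We get a joint distribution $\pi_h$ of two copies $Y,Y'$ of the observations, with
$$P(Y^t\ne Y'^{\,t+h})\preceq(|h|/T)^\eta,\qquad t\in D.\tag{16}$$

**The family.** Let $J\ge0$ be the largest integer with $2^J\le\max(1,\varepsilon T)$. Let $U$ be uniform on $\{0,\dots,2^J-1\}^d$, and put $\Gamma_j=U+2^j\mathbf Z^d$ for $0\le j\le J$. Let $a_j(i)$ be the coordinatewise smallest point of $\Gamma_j$ which is coordinatewise at least $i$.

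Given $U$, let $Z_i$, $i\in\Gamma_J$, be independent copies of the observations. For $j=J-1,\dots,0$ and $i\in\Gamma_j\setminus\Gamma_{j+1}$, put $h=a_{j+1}(i)-i$. Draw $Z_i$ from the conditional distribution under $\pi_h$ of $Y'$ given $Y=Z_{a_{j+1}(i)}$. These draws are conditionally independent.

Given $U$, every $Z_i$ is distributed as the observations. The construction commutes with translations, and $U$ is uniform modulo $2^J$. So $(Z_i)$ is stationary, and (14) defines a stationary family.

**The modulus of continuity.** Fix $n$, and put $i=n-t$ and $i'=n-s$. Define
$$V_j(i)=Z_{a_j(i)}^{\,n-a_j(i)},\qquad0\le j\le J.$$
The upper index lies in $\Lambda_T$, because $t\in A$ and the coordinates of $a_j(i)-i$ lie in $[0,2^J)$. We have $V_0(i)=\tilde X^n(t/T)$, and by (16),
$$P\big(V_j(i)\ne V_{j+1}(i)\mid U\big)\preceq(2^j/T)^\eta .$$
The same holds for $i'$. Moreover, $V_j(i)=V_j(i')$ as soon as $a_j(i)=a_j(i')$, and
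$$P\big(a_j(i)\ne a_j(i')\big)\le d|t-s|2^{-j}.$$
Since $0<\eta<1$, it follows that
$$P\big(V_0(i)\ne V_0(i')\big)\preceq\sum_{j<J}\min\Big(1,\frac{|t-s|}{2^j}\Big)\Big(\frac{2^j}T\Big)^\eta+\frac{|t-s|}{2^J}\preceq\Big(\frac{|t-s|}T\Big)^\eta .$$

**Optimality.** Take the fields of Theorem 2, now with $T=\lfloor(\ell^d/\theta)^{1/\gamma}\rfloor$. By (11), they satisfy (13) with $L=16$. In cases 1–3 we have $\ell=o(T)$. So for large $\ell$ the set $A$ contains a block $B$ and its translate $B+e_1$, where $e_1$ is the first unit vector.

The map $S$ applied to the symbols in $B+e_1$ gives a uniform vector. For $d=1$, it reads only symbols at odd points, which are unconstrained. For $d\ge2$, the box $B+e_1$ misses a section of each block which it meets.

By joint stationarity, $(\tilde X^t(t/T))_{t\in B}$ and $(\tilde X^t((t+e_1)/T))_{t\in B}$ form a coupling of $P_B$ and $P_{B+e_1}$. Thus (10) and (15) would give
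$$\theta n/\ell^d\preceq T^{-\eta}\preceq(\theta/\ell^d)^{\eta/\gamma},$$
where $n$ is again the length of the code. This fails, as (12) did. $\square$

### 3.2 Time series and spatial data without mixing

Without mixing there need not be a pathwise approximation, by case 4 of Theorem 2. We may still ask whether the local density, which the time localized kernel estimator estimates, is nearly a density of some stationary process. Put
$$\Delta(B)=\inf_Q\|P_B-Q_B\|_{tot},$$
where the infimum is over all stationary distributions on $(\mathbf R^p)^{\mathbf Z^d}$.

**Theorem 5** *Let (13) hold with $\gamma=1$, and let $B\subset\Lambda_T$ be a box.*

1. *If $d=1$, then $\Delta(B)\le L|B|^2T^{-1}$.*
2. *For every $d$, we have $\Delta(B)\le(dR(B)+2L|B|)\,T^{-1/2}$.*

*For every $d\ge2$ and $T\ge2$ there are real observations, with densities, which satisfy (13) with $\gamma=1$ and $L=4\pi$, and for which*
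$$\Delta(\{1,2\}^d)\ge T^{-1/2}/16 .$$

*Proof.* Put $n=\lceil\sqrt T\rceil$.

**Time series.** Let $k=|B|$ and number the points of $B$ from 1 to $k$. By (13) and maximal coupling, there are two copies $Y,Y'$ of $X_B$ such that $Y^t=Y'^{\,t+1}$ for all $t<k$, outside an event of probability at most $Lk/T$. Take the Markov chain $(Z_i)$ from the proof of Theorem 3. Then $Z_0=(Z_0^1,Z_1^1,\dots,Z_{k-1}^1)$ outside an event of probability at most $Lk^2/T$. The series $(Z_i^1)_{i\in\mathbf Z}$ is stationary.

**Upper bound for fields.** We may assume that $R(B)\le n$. Choose a cube $D$ of side $n$ with $B\subset D\subset\Lambda_T$. Tile $\mathbf Z^d$ with independent copies of $X_D$ and apply a uniform random translation. The result is stationary. The box $B$ meets more than one tile with probability at most $dR(B)/n$. Otherwise its conditional distribution is $P_{B+h}$ for some $|h|\le n$. So $\Delta(B)\le dR(B)/n+L|B|n/T$.

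**A tile which cannot be continued.** Let $d=2$. Define $\zeta(x)\in\mathbf Z/3\mathbf Z$ for $x\in\{0,\dots,2n-1\}^2$ as follows. The values with $x_1<n$ are independent and uniform. The other values are determined by
$$\zeta(x+(n,n))=\zeta(x)+1,\qquad\zeta(x+(n,-n))=-\zeta(x),\tag{17}$$
which are imposed whenever both points lie in the square. Every point belongs to exactly one such pair, and the pairs are independent. So the distribution of $\zeta$ on a subset does not change when the subset is translated within the square.

For $x\in\{0,\dots,n-1\}^2$ let $V(x)$ be the symbol with coordinates
$$V_v(x)=\zeta(x+v),\qquad v\in\{0,\dots,n\}^2 .$$
The distribution of $V$ on a subset of this tile is again unchanged by translations within the tile.

**The observations.** Let $\Theta_1,\Theta_2$ be independent residues modulo $n$ with
$$P(\Theta_i=k)=p(k)=\frac{1-\cos(2\pi k/n)}n .$$
Tile the plane with independent copies of $V$, with corners at $\Theta+(2,2)+n\mathbf Z^2$. Assign disjoint intervals to the symbols, and replace each symbol by an independent uniform point of its interval.

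Given $\Theta$, the distribution on a box $B$ depends only on where the tile boundaries divide $B$. Translating $B$ by $e_1$ has the same effect as changing $\Theta_1$ by one. Fewer than $|B|$ values of $\Theta_1$ divide the first side of $B$, and $|p(k+1)-p(k)|\le2\pi/n^2$. Thus
$$\|P_B-P_{B+e_1}\|_{tot}\le2\pi|B|/T .$$
The same holds for $e_2$, and (13) follows with $L=4\pi$.

**Lower bound for fields.** Since $p(0)=0$, the box $\{1,2\}^2$ lies in one tile almost surely. Its symbols therefore obey the following rules at $x=(1,1)$:
$$V_{(n,n)}(x)=V_0(x)+1,\qquad V_{(n,0)}(x)=-V_{(0,n)}(x),\qquad V_{v+e_i}(x)=V_v(x+e_i).$$
The last rule holds for $i=1,2$ and all $v$ for which both sides are defined.

Take a stationary field whose distribution on this box is at distance $\Delta$ from that of the observations. Read its values as symbols, with an arbitrary fixed symbol outside the intervals. At any given $x$, the rules fail with probability at most $\Delta$.

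Put $\zeta'(x)=V_0(x)$ for this field. If the rules hold along a monotone path from $x$ to $x+v$, then $V_v(x)=\zeta'(x+v)$. Hence each instance of a relation in (17), written for $\zeta'$, follows from the rules at no more than $2n$ points. It therefore fails with probability at most $2n\Delta$. Four such instances give
$$\zeta'(2n,0)=-\zeta'(n,n)=-\zeta'(0)-1,\qquad\zeta'(2n,0)=\zeta'(n,-n)+1=-\zeta'(0)+1 .$$
These contradict each other modulo 3. So $8n\Delta\ge1$, and $n\le2\sqrt T$ gives the bound.

For $d>2$, take independent copies of this field on the planes parallel to the first two axes. The total variation bounds add over the planes, so (13) still holds. A stationary field restricted to a plane is stationary, so the lower bound holds as well. $\square$

**Remark 7** The number of symbols in the last example grows with $T$, and the example is not mixing. It shows that in the spatial setting a bound of order $1/T$ on the change of the densities does not by itself give a stationary approximation of order $1/T$ in total variation, even for a fixed group of neighbouring observations.

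## A Proof of Lemma 1

The cost $c_w(x,y)=\sum_tw_tI(x^t\ne y^t)$ is a bounded, lower semicontinuous metric. By the Kantorovich duality (Villani 2009, Theorem 5.10), $W(P,Q)$ is the supremum of $\int\phi\,dQ-\int\psi\,dP$ over bounded continuous $\phi,\psi$ with $\phi(y)-\psi(x)\le c_w(x,y)$. For such a pair put
$$F(y)=\inf_x\{\psi(x)+c_w(x,y)\}=\min_{S\subset A}\Big(w(S)+\inf\{\psi(x):x^t=y^t\text{ for }t\notin S\}\Big).$$
This function is bounded and upper semicontinuous. It satisfies $\phi\le F\le\psi$ and $|F(x)-F(y)|\le c_w(x,y)$. Hence
$$W(P,Q)=\sup_F\int F\,d(Q-P),$$
where the supremum is over bounded Borel functions with this Lipschitz property. The triangle inequality follows.

For the second part, let $F_0(x)$ be the value of $F$ after the coordinates of $x$ in $S$ have been set to zero. Then $F_0$ is a Lipschitz function of the remaining coordinates, and $|F-F_0|\le w(S)$. Integrating $F_0$ and $F-F_0$ separately gives the claim.

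For the third part, let $K$ be the set of vectors $v\in\mathbf R^A$ such that some coupling has $\mathrm{Prob}(Y^t\ne Y'^t)\le v_t$ for all $t$. This set is convex and lies in $[0,\infty)^A$. It is closed, because the set of couplings is weakly compact and the sets $\{x^t\ne y^t\}$ are open.

If $(\varepsilon_t)\notin K$, then there is a vector $w$ with
$$\sum_tw_t\varepsilon_t<\inf_{v\in K}\sum_tw_tv_t .$$
Increasing a coordinate keeps a vector in $K$, so all $w_t\ge0$. The inequality remains true when a small positive number is added to every $w_t$. Its right side is then $W(P,Q)$, which contradicts the assumption. $\square$
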